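# THE MEMORY COMPLEXITY OF REPLAY-FREE EQUILIBRIUM CERTIFICATION IN MEAN-FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a finite-horizon mean-field game (MFG), the population moves forward in time, whereas best responses are computed backward. State-wise traces remove this conflict for the evaluation of a fixed policy, using a number of stored quantities that is independent of the horizon $T$. To recognize a Nash equilibrium, however, one also needs the value of a best response. We determine the memory this requires, up to a constant factor in the exponent. With $S$ states and constant accuracy, it is
$$\min\{T,\ (\log T)^{S^2}\}^{\Theta(1)}.$$
The upper bound is attained by a deterministic algorithm that estimates exploitability in one forward pass, with no mixing or regularity assumption. The lower bound holds for randomized algorithms and for the product of memory and number of passes. Consequently, horizon-free memory is impossible with 15 states and two actions, even with an infinite population and any fixed number of replays. One-pass memory changes from $T^{o(1)}$ to at least $T^{1-o(1)}$ around $S=\sqrt{\log T/\log\log T}$. The results also apply to the optimal value of an ordinary time-inhomogeneous Markov decision process.

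## 1 INTRODUCTION

A policy in a mean-field game is an approximate Nash equilibrium if an agent gains little by deviating from it while the population flow stays fixed. The largest gain is called the exploitability, and it is the standard measure of progress in MFG learning (Laurière et al., 2024). It is usually computed by recording the flow and then running backward induction against it. The storage is linear in the horizon $T$.

Anonymous (2026) argues that a real population cannot be made to reproduce a prescribed flow, and asks for replay-free methods whose memory is independent of $T$ and of the population size $N$. That paper's DoubleSWEET algorithm, which builds on expected eligibility traces (van Hasselt et al., 2021), achieves this for the evaluation of a fixed policy. Its motivation is equilibrium computation, for which evaluation is only one step. Traces work because evaluation is linear and can be run in either time direction. A best response involves a maximum at every step, and the maximizing action depends on data that has not yet arrived.

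Earlier work on compressing long horizons does not resolve this difficulty. Alur et al. (2020) give small-space algorithms for probabilistic event streams, which have no controller. Song & Xu (2020) solve time blocks separately, with guarantees under a bounded-diameter assumption. Särkkä & García-Fernández (2021) compose block summaries for deterministic control and note that the general stochastic extension does not seem tractable. For general time-inhomogeneous control, we know of no earlier forward algorithm with memory sublinear in $T$, and of no lower bound that excludes horizon-free memory.

Writing down a near-optimal policy can take $\Omega(T)$ bits, because the rewarded action may be different at every step. Exploitability is a single number, so it faces no such obstacle. This leads to our main question: **How much memory does a learner that only moves forward in time need in order to tell whether a policy is an approximate Nash equilibrium?**

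We obtain the following results.

- **The Pruned Menu Trace Algorithm:** One forward pass estimates exploitability within $\varepsilon$ using $(\log(T/\varepsilon))^{O(S^2)}\varepsilon^{-(S+1)/2}$ bits (Theorem 1).
- **Lower Bound with Replay:** For fixed $S\ge14$, every algorithm with $p$ passes and $M$ bits needs $pM=\Omega_S((\log T)^{(S-12)^2/8})$, already at accuracy $1/3$ (Theorem 2).
- **Characterization:** The bounds match up to a constant factor in the exponent, jointly in $S$, $T$ and $\varepsilon$ for one pass (Theorem 3).
- **Finite Populations:** Given enough observations of each state-action pair, the algorithm runs on anonymous agent transitions. Its memory depends on $N$ only through counters (Theorem 4).

The proofs connect forward dynamic programming to the coin problem for bounded-width branching programs. Our variation bound is a Markov-chain form of a result of Brody & Verbin (2010), Steinberger (2013) and Steinke et al. (2014). Our amplifier is the AND–OR construction used in that literature, following Valiant (1984) and Amano (2009). We also use convex-body approximation (Dudley, 1974; Agarwal et al., 2004), merge-and-reduce (Bentley & Saxe, 1980), the index problem (Kremer et al., 1999), and a one-pass case of the streaming XOR principle (Assadi & N, 2021). The new steps are a pruning rule whose error can be charged to the variation of the value process, and a control problem that turns this same variation into a memory requirement.

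## 2 PROBLEM SETUP

Let $\mathcal X=\{1,\dots,S\}$ be the state space, and suppose there are $K$ actions. A policy $\pi=(\pi_t)_{t<T}$ and an initial law $u_0$ generate a population flow $(u_t)$. Against this flow, an agent faces
$$P_t(\cdot\mid x,a):=P_t(\cdot\mid x,a,u_t),\qquad r_t(x,a):=r_t(x,a,u_t)\in[0,1].$$
A discount can be absorbed into $r_t$. For an alternative policy $\pi'$, define
$$J(\pi')=\frac1T\,\mathbb E^{\pi'}\sum_{t<T}r_t(X_t,A_t),\qquad J^*=\max_{\pi'}J(\pi'),\qquad \mathcal E=J^*-J(\pi).\tag{1}$$
Here $X_0\sim u_0$, and $\mathcal E$ is the exploitability.

We call $(P_t,r_t,\pi_t)$ the *slice* at time $t$. A *$p$-pass, $M$-bit algorithm* knows $S,K,T,u_0$ and reads the slices in increasing time order, $p$ times. Between slices it retains at most $M$ bits. It has *accuracy $\varepsilon$* if, on every input, it estimates $\mathcal E$ within $\varepsilon$ with probability at least $2/3$. The lower bounds allow a free clock, free randomness and unlimited computation. Exact slices represent what an infinite exploring population would reveal, and sampled data are treated in Section 3.3.

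The value $J(\pi)$ can be computed in one pass with $O(S\log(ST/\varepsilon))$ bits. The same memory would suffice for $J^*$ if the slices arrived in reverse order. Throughout, $\log$ has base two and $C$ denotes an absolute constant.

## 3 METHODOLOGY

We first give an exact forward recursion for $J^*$. We then compress it, and finally show that no forward method can do much better.

### 3.1 BASE ALGORITHM: EXACT MENU TRACE

An *outcome* of a time interval is a pair $z=(\rho,\nu)$, where $\rho\ge0$ is an expected normalized reward and $\nu$ is a law for the final state. A *menu* $\mathcal H$ assigns a finite nonempty set of outcomes to each initial state. It defines the operator
$$(B_{\mathcal H}V)(x)=\max_{(\rho,\nu)\in\mathcal H(x)}(\rho+\nu\cdot V).$$
The menu of slice $t$ consists of the pairs $(r_t(x,a)/T,\ P_t(\cdot\mid x,a))$. Menus of adjacent intervals compose by
$$(\mathcal H\circ\mathcal H')(x)=\Big\{\Big(\rho+\sum_y\nu_y\rho^y,\ \sum_y\nu_y\nu^y\Big):(\rho,\nu)\in\mathcal H(x),\ (\rho^y,\nu^y)\in\mathcal H'(y)\Big\}.\tag{2}$$
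Since $\nu\ge0$, we have $B_{\mathcal H\circ\mathcal H'}=B_{\mathcal H}B_{\mathcal H'}$. Composing all slices therefore gives a menu $\mathcal H$ with $J^*=u_0\cdot B_{\mathcal H}0$.

**Remark 1 (Space Complexity).** With one action, each set is a singleton and (2) is a linear recursion, as for state-wise traces. With several actions, the sets grow, much like the vector sets of Smallwood & Sondik (1973). Approximating each step to accuracy $\varepsilon/T$ gives only a memory bound of the form $(T/\varepsilon)^{O(S)}$.

### 3.2 THE PRUNED MENU TRACE ALGORITHM

We allow each step an error proportional to
$$\operatorname{dev}(\nu,V):=\sum_y\nu_y\,|V(y)-\nu\cdot V|,$$
where $V$ is the continuation value. The algorithm does not know $V$, but it can achieve this guarantee for all $V$ at once. Appendix B shows that these deviations have expected sum at most
$$\Lambda:=8\,(9\log 4T)^S.$$

Put $d=S+1$ and $L=\lceil\log T\rceil$. Let $\delta$ and $\eta=2^{-b}$ be the largest powers of two with
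$$\delta\le\frac{\varepsilon}{32(L+1)\Lambda},\qquad \eta\le\frac{\varepsilon}{8ST(L+1)}.\tag{3}$$
The procedure **Compress** treats each set $\mathcal H(x)$ as follows.

1. **Round.** Round $\rho,\nu_1,\dots,\nu_{S-1}$ down to multiples of $\eta$, and give the remaining probability to $\nu_S$.
2. **Group.** Write $z=(z_0,\dots,z_S)$, with $z_0=\rho$. Let $s_y$ be the least power of two that is at least $z_y$, with $s_y=0$ if $z_y=0$. Outcomes with the same vector $s$ form a *cell*. Set $\hat z=(z_y/s_y)_y\in[0,1]^d$, where $0/0=0$.
3. **Prune.** In each nonempty cell, go through the directions $a\in(\delta/d)\mathbb Z^d$ with $\|a\|_1\le1$. Find a maximizer $z$ of $a\cdot\hat z$ in the cell. Keep it unless a previously kept $z'$ satisfies $a\cdot\hat z'\ge a\cdot\hat z-\delta$.

The algorithm pads the horizon to $2^L$ with identity steps of zero reward. It compresses each arriving slice into a menu of level zero. Whenever it holds two menus of the same level, it replaces them by their compressed composition at the next level. The final menu $\mathcal H$ gives the estimate $u_0\cdot B_{\mathcal H}0$ of $J^*$, from which the forward estimate of $J(\pi)$ is subtracted.

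**Theorem 1 (One-Pass Upper Bound).** *For all $S,K\ge1$, $T\ge2$ and $0<\varepsilon\le1/3$, the Pruned Menu Trace Algorithm deterministically estimates $J^*$ and $\mathcal E$ within $\varepsilon$. Apart from the current slice, it uses at most*
$$\big(C\log(T/\varepsilon)\big)^{(S+3)^2/2}\ \varepsilon^{-(S+1)/2}\tag{4}$$
*bits, including workspace.*

The proof is in Appendix C.

**Remark 2 (Time Complexity).** If $M$ denotes (4), a merge takes $M^{O(S)}$ operations by enumeration. For fixed $S,K,\varepsilon$, the total time is $T\operatorname{polylog}T$.

### 3.3 THEORETICAL ANALYSIS

We consider two levels. At the mean-field level, slices are exact and we show that the quadratic exponent in (4) is necessary. At the finite-population level, slices are estimated from agents.

**Mean-Field Level.** The following bounds hold for two actions and for games whose dynamics and rewards do not depend on the population. Monotonicity or Lipschitz assumptions on the interaction therefore cannot remove them.

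**Theorem 2 (Lower Bound).** *Every randomized $p$-pass, $M$-bit algorithm with accuracy $1/3$ satisfies the following.*

*(a) For each fixed $S\ge14$ there is $c_S>0$ such that, for all large $T$,*
$$pM\ge c_S\,(\log T)^{(S-12)^2/8}.$$

*(b) Uniformly over $S\ge100$, as $T\to\infty$,*
$$pM\ge\min\big\{T^{1/2-o(1)},\ \tfrac16(\log T)^{S^2/72}\big\}.$$
*If $p=1$, the first term can be replaced by $T^{1-o(1)}$.*

*(c) If $p=1$, the accuracy is $\varepsilon\le1/3$, and $k=S-7\ge1$, then*
$$M\ge\tfrac16\min\big\{\lfloor T/20\rfloor-2,\ \lfloor(18k\varepsilon)^{-1/2}\rfloor^k\big\}.$$

*The same bounds hold for estimating $J^*$.*

For $S=15$, the exponent in (a) exceeds one. Thus no bounded number of $O(\log T)$-bit words suffices with a bounded number of passes.

For two actions, let $M_1$ be the least one-pass memory at accuracy $\varepsilon$. Let $M_\infty$ be the least value of $pM$ at accuracy $1/3$, over all $p$.

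**Theorem 3 (Memory Complexity).** *For all sufficiently large $T$, all $14\le S\le T$ and all $1/T\le\varepsilon\le1/3$,*
$$\log M_1=\Theta\big(\min\{\log T,\ S^2\log\log T+S\log(1/\varepsilon)\}\big),$$
$$\log M_\infty=\Theta\big(\min\{\log T,\ S^2\log\log T\}\big),$$
*with absolute constants. At $\varepsilon=1/3$, we have $M_1=T^{o(1)}$ if $S=o(\sqrt{\log T/\log\log T})$, and $M_1\ge T^{1-o(1)}$ if $S=\omega(\sqrt{\log T/\log\log T})$.*

Both theorems are proved in Appendix D.

**Finite-Population Level.** Let $U_t^N$ be the empirical law of $N$ agents. Given the past and their current actions, the agents move independently according to $P_t(\cdot\mid x,a,U_t^N)$ and receive $r_t(x,a,U_t^N)$. The learner sees $\pi_t$ and unlabeled records $(x,a,r,x')$. Let $\mathcal E^N$ be (1) with the realized flow $(U^N_t)$ held fixed. Let $\kappa\ge0$ be a lower bound on all nonzero transition probabilities.

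**Theorem 4 (Certification from Agent Data).** *For $0<\xi<1$, put*
$$n_0=C\varepsilon^{-2}\log(SKT/\xi)\,\min\{S^2T^2,\ \Lambda^2/\kappa\}.$$
*Run the algorithm on the empirical slices, which takes $O(S^2K\log(NST/\varepsilon))$ additional bits. Outside an event of probability $\xi$, if every state-action pair has at least $n_0$ records at every time, then the output is within $2\varepsilon$ of $\mathcal E^N$.*

The proof is in Appendix E.

**Remark 3 (Learning over Several Episodes).** Consider a learner that runs $p$ episodes under policies of its own choice and sees unlabeled records. In the games of Theorem 2, these records can be simulated from the slices by keeping the $S$ state counts. The lower bounds therefore apply to that learner, with $M+S\lceil\log(N+1)\rceil$ in place of $M$. This includes any policy-improvement loop built on forward traces.

## 4 CONCLUSION

Forward evaluation of a policy needs $O(S)$ words, but forward certification of an equilibrium needs $\min\{T,(\log T)^{S^2}\}^{\Theta(1)}$ bits. For fixed $S$, the optimal exponent of $\log T$ lies between $(S-12)^2/8$ and $(S+3)^2/2$, and its leading constant remains open. Our results concern worst-case complexity. The constants in the algorithm are large, and we report no experiments. The lower bound shows that a practical horizon-free method must use further structure in the dynamics.

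## A APPENDIX

**Roadmap.**

- Sec. B bounds the variation of a finite-state value process.
- Sec. C analyzes pruning and proves Theorem 1.
- Sec. D constructs the hard games and proves Theorems 2 and 3.
- Sec. E proves Theorem 4.

## B VARIATION OF FINITE-STATE VALUE PROCESSES

### B.1 Martingale Variation Lemma

**Explanation.** A bounded martingale with $n$ steps can have expected total variation of order $\sqrt n$. With a fixed number of states, the variation is polylogarithmic. The following proof adapts the random-restriction argument of Brody & Verbin (2010) and Steinberger (2013); compare Steinke et al. (2014, Theorem 1.5).

**Lemma 1.** *Let $X_0,\dots,X_n$ be a time-inhomogeneous Markov chain with at most $S$ states at each time. Let $g$ take values in $[0,1]$, and put $Z_t=\mathbb E[g(X_n)\mid X_t]$. Then*
$$\sum_{t=1}^n\mathbb E|Z_t-Z_{t-1}|\le(9\log 2n)^{S-1}.$$

*Proof.* The case $n=1$ is trivial. Fix $n\ge2$, and let $F_S$ be the supremum of the left side over chains of length at most $n$. Clearly $F_1=0$.

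*Step 1: representation by fair signs.* Pad each state set to size $S$. Write $Z_t=V_t(X_t)$, and order the states at time $t$ by $V_t$, breaking ties arbitrarily. Let $\psi_{t,x}$ be the quantile function of $X_t$ given $X_{t-1}=x$. Take independent $U_t$ uniform on $(0,1/2)$ and independent fair signs $\sigma_t$. Set
$$f_t^-(x)=\psi_{t,x}(U_t),\qquad f_t^+(x)=\psi_{t,x}(U_t+\tfrac12),\qquad X_t=f_t^{\sigma_t}(X_{t-1}).$$
This realizes the chain. For the conditional median $c=V_t(\psi_{t,X_{t-1}}(1/2))$, we have $\sigma_t(Z_t-c)=|Z_t-c|$ and $\mathbb E[\sigma_tc]=0$. Hence
$$\mathbb E|Z_t-Z_{t-1}|\le2\,\mathbb E|Z_t-c|=2\,\mathbb E[\sigma_tZ_t]=2\,\mathbb E[\sigma_tg(X_n)].\tag{B.1}$$

*Step 2: removing one state.* Condition on $X_0$ and all $U_t$. A time with $f_t^+=f_t^-$ contributes zero to the right side of (B.1). At any other time, $f_t^+\ge f_t^-$ pointwise, with strict inequality somewhere. The sums of the ranks of their values differ, so the two maps cannot both be bijections.

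Color these remaining times alternately red and blue. We bound the red contribution; the blue one is symmetric. Call a blue time *narrow* if $f_t^{\sigma_t}$ is not onto. Blue times are narrow independently, each with probability at least $1/2$.

Put $r=\lceil2\log n\rceil$. The probability that some $r$ consecutive blue times include no narrow time is at most $n2^{-r}\le1/n$. This event contributes at most $1$ to $\sum_{t\text{ red}}\mathbb E[\sigma_tg(X_n)]$.

*Step 3: induction.* Fix blue signs outside that event. Under the resulting conditional expectation $\mathbb E'$, the process is still a Markov chain. Put $Z'_t=\mathbb E'[g(X_n)\mid X_t]$. The narrow times cut $(0,n]$ into intervals with at most $r$ red times each. For a red time $t$ in such an interval $(\tau,\tau']$,
$$\mathbb E'[\sigma_tg(X_n)]=\mathbb E'[\sigma_t(Z'_{\tau'}-Z'_\tau)]\le\mathbb E'|Z'_{\tau'}-Z'_\tau|.$$
The chain observed at narrow times has at most $S-1$ states at each of them. The right side thus sums to at most $F_{S-1}$ over the interior intervals. It is at most $1/2$ on each of the two end intervals.

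The red contribution is therefore at most $r(F_{S-1}+1)+1$. Adding the blue contribution and using (B.1) gives
$$F_S+1\le(4r+5)(F_{S-1}+1).$$
Since $4r+5\le9\log2n$, the lemma follows. □

### B.2 Supermartingale Variation Lemma

**Explanation.** We will follow one policy while measuring the value function of a better one. The resulting process is a supermartingale.

**Lemma 2.** *Let $X_0,\dots,X_n$ be a Markov chain on $S$ states with transition laws $\nu_{t,x}$. Suppose $V_t:\mathcal X\to[0,1]$ and $V_t(x)\ge\nu_{t,x}\cdot V_{t+1}$ for all $t<n$ and $x$. Then*
$$\mathbb E\sum_{t<n}\operatorname{dev}(\nu_{t,X_t},V_{t+1})\le8(9\log2n)^S.$$
*In particular, the sum is at most $\Lambda$ when $n\le2T$.*

*Proof.* Write $F=(9\log 2n)^S$. At $(t,x)$, put
$$v=V_t(x),\qquad \mu=\nu_{t,x}\cdot V_{t+1},\qquad \theta=\frac{v-\mu}{2-\mu}\in[0,\tfrac12].$$
Mark this step with probability $\theta$, independently of the next state. Let $Z_t=V_t(X_t)$ if no earlier step was marked, and $Z_t=2$ otherwise. Since $(1-\theta)\mu+2\theta=v$, the process $Z$ is a martingale on a chain with $S+1$ states. By Lemma 1, its expected variation is at most $2F$. As $Z_0\le1$, a mark occurs with probability at most $1/2$.

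We have $\theta(2-v)=(1-\theta)(v-\mu)$. If no earlier step was marked, the expected absolute increment at $(t,x)$ is therefore at least
$$(1-\theta)\big(\operatorname{dev}(\nu_{t,x},V_{t+1})-(v-\mu)\big)+\theta(2-v)\ \ge\ \tfrac12\operatorname{dev}(\nu_{t,x},V_{t+1}).$$
So the deviations up to and including the first marked step have expected sum at most $4F$.

This argument applies from every starting time and state. Let $W$ be the largest expected remaining sum of deviations over all such starts. The Markov property gives $W\le4F+W/2$, so $W\le8F$. □

## C CORRECTNESS OF THE PRUNED MENU TRACE

### C.1 Pruning Lemma

**Explanation.** Outcomes in one cell agree within a factor of two in every coordinate. A standard convex approximation of the rescaled cell then has the relative error we need.

**Lemma 3.** *Pruning keeps at most $(9d/\delta)^{d/2}$ outcomes in each cell. For every rounded outcome $(\rho,\nu)$ and every $V\in\mathbb R^S$, some kept outcome $(\rho',\nu')$ satisfies*
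$$\rho+\nu\cdot V-\rho'-\nu'\cdot V\le4\delta\big(\rho'+\operatorname{dev}(\nu',V)\big).\tag{C.1}$$

*Proof. Step 1: size.* Let $z^1,z^2,\dots$ be the outcomes kept in a cell, in order, and let $a^1,a^2,\dots$ be the directions that selected them. For $i<j$,
$$a^j\cdot(\hat z^j-\hat z^i)>\delta,\qquad a^i\cdot(\hat z^i-\hat z^j)\ge0.$$
It follows that
$$\|(a^j+\hat z^j)-(a^i+\hat z^i)\|_2^2\ge4(a^j-a^i)\cdot(\hat z^j-\hat z^i)>4\delta.$$
The points $a^i+\hat z^i$ lie in $[-1,2]^d$, and a cube of side $2\sqrt{\delta/d}$ contains at most one of them. Their number is at most $(3\sqrt{d/\delta})^d$.

*Step 2: error.* Let $s$ label the cell of $z=(\rho,\nu)$. Choose $c$ minimizing $\sum_{y\ge1}s_y|V(y)-c|$, and put
$$w=\big(s_0,\ s_1(V(1)-c),\dots,s_S(V(S)-c)\big).$$
Throughout the cell, $\rho+\nu\cdot V=c+w\cdot\hat z$. If $w=0$, any kept outcome of the cell works.

Otherwise, round $w/\|w\|_1$ toward zero to a grid direction $a$, with $\ell_1$ error at most $\delta$. Some kept $z'$ in the cell has $a\cdot(\hat z-\hat z')\le\delta$. Since $\|\hat z-\hat z'\|_\infty\le1$, we get $w\cdot(\hat z-\hat z')\le2\delta\|w\|_1$. Finally, the choice of $c$ and the bound $s\le2z'$ give
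$$\|w\|_1\le s_0+\sum_{y\ge1}s_y|V(y)-\nu'\cdot V|\le2\big(\rho'+\operatorname{dev}(\nu',V)\big).\qquad\square$$

### C.2 Proof of Theorem 1

**Formal construction.** The menus created at level $\ell$ cover the padded horizon by $n\le2T$ intervals. Let $J_\ell$ be the value obtained by composing their operators, applying the result to $0$, and averaging under $u_0$. Set $J_{-1}=J^*$. By (2), the level-$\ell$ menus have value $J_{\ell-1}$ before compression.

Rewards are only rounded down, so an outcome's reward is at most $1/T$ times the number of original steps in its interval. All continuation values below therefore lie in $[0,1]^S$.

*Step 1: rounding.* On $[0,1]^S$, rounding changes each operator by at most $S\eta$. The operators are nonexpansive in the supremum norm. Rounding a whole level thus changes its value by at most $2TS\eta$.

*Step 2: pruning.* Let $V_0,\dots,V_n=0$ be the optimal continuation values for the rounded menus of this level. For each interval $i$ and state $x$, apply Lemma 3 to $V_{i+1}$ and a maximizing outcome. This gives a kept outcome with
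$$0\le V_i(x)-\rho'_{i,x}-\nu'_{i,x}\cdot V_{i+1}\le4\delta\big(\rho'_{i,x}+\operatorname{dev}(\nu'_{i,x},V_{i+1})\big).$$
Run the chain with transitions $\nu'_{i,x}$ from $u_0$. The left inequality shows that Lemma 2 applies. Summing along the chain gives
$$u_0\cdot V_0-\mathbb E\sum_i\rho'_{i,X_i}\le4\delta(1+\Lambda)\le8\delta\Lambda.$$
The value $J_\ell$ lies between $\mathbb E\sum_i\rho'_{i,X_i}$ and $u_0\cdot V_0$. Summing over levels and using (3),
$$|J_L-J^*|\le(L+1)(2TS\eta+8\delta\Lambda)\le\varepsilon/2.$$
To estimate $J(\pi)$, propagate the state law under $\pi$ and accumulate the reward, rounding both to precision $\eta$. The error is at most $2TS\eta\le\varepsilon/2$.

*Step 3: memory.* At most $L+3$ compressed menus are held at once. There are at most $(b+2)^d$ cells for each initial state. By Lemma 3, the storage is at most
$$(L+3)\,S\,(b+2)^d\,(9d/\delta)^{d/2}\,d(b+1)\quad\text{bits}.$$
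An uncompressed composition is never stored. Its elements are regenerated by enumerating $S+1$ pointers into the two input menus, and cells and directions are enumerated by counters. Substituting $b=O(\log(ST/\varepsilon))$ and $1/\delta\le(C\log T)^{S+1}/\varepsilon$ gives (4). □

## D THE LOWER BOUND

### D.1 A Parity Test

**Explanation.** We first build a small control problem whose value reveals the parity of several hidden bits. The agent declares the bits, and one random declaration is checked by a quadratic scoring rule (Brier, 1950). With $j$ bits, the gap in value shrinks only by a factor $j$, while a small-memory learner's advantage falls exponentially.

**Formal construction.** A *test* is a sequence of two-action transition layers that starts in one state and ends in `win` or `lose`. Its *value* is the maximum probability of ending in `win`. Its *width* is the largest number of states used at one time.

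Fix positive integers $k,h,j$ and $m\le h^k$. Choose distinct points $v_1,\dots,v_m\in\{1/h,\dots,1\}^k$. The input consists of strings $Y^i\in\{0,1\}^m$ and indices $I_i\in\{1,\dots,m\}$, for $i=1,\dots,j$. Put $b_i=Y^i_{I_i}$. The input is *positive* if $b_1\oplus\dots\oplus b_j=1$, and *negative* otherwise.

The test has the $k+7$ states
$$\mathrm{par}_0,\ \mathrm{par}_1,\ \mathrm{check}_0,\ \mathrm{check}_1,\ y_0,\dots,y_k,\ \texttt{win},\ \texttt{lose}.$$
It starts in $\mathrm{par}_0$ and consists of $j$ segments of $m+2$ steps. Unspecified transitions are self-loops. Segment $i$ is as follows.

1. **Declaration.** In $\mathrm{par}_e$, the action declares a bit $c$. If $i=j$, then $c=1\oplus e$ regardless of the action. The agent moves to $\mathrm{check}_c$ with probability $1/(j-i+1)$, and otherwise to $\mathrm{par}_{e\oplus c}$.
2. **Offers $l=1,\dots,m$.** In $\mathrm{check}_c$, action $1$ accepts offer $l$, provided $Y^i_l=c$. The agent then moves to $y_s$ with probability $v_l(s)/(2k)$ for $1\le s\le k$, to $y_0$ with probability $1/4$, and to `win` with probability $(k-\|v_l\|_2^2)/(4k)$. The remaining probability goes to `lose`.
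3. **Reveal.** Put $v=v_{I_i}$. State $y_s$ moves to `win` with probability $v(s)$ for $s\ge1$, and $y_0$ does so with probability $1-\|v\|_2^2/k$. Otherwise these states move to `lose`. Both check states move to `lose`.

The policy that always plays action $0$ never wins.

**Lemma 4.** *The value is $1/2$ on positive inputs and at most $1/2-1/(4kh^2j)$ on negative inputs.*

*Proof.* Accepting offer $l$ in segment $i$ wins with probability
$$\frac{2v_l\cdot v+(k-\|v\|_2^2)+(k-\|v_l\|_2^2)}{4k}=\frac12-\frac{\|v_l-v\|_2^2}{4k}.$$
Offer $I_i$ is available exactly when $c=b_i$. A checked declaration is thus worth $1/2$ if true and at most $1/2-1/(4kh^2)$ if false.

Along the path on which it is not checked, a deterministic policy makes $j$ declarations of parity one, and every such sequence is possible. Each declaration is the checked one with probability $1/j$. All can be true exactly when the input is positive. □

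**Lemma 5.** *Let a deterministic one-pass machine with at most $2^{m/6}$ memory states read the test from any starting state. Its final-state laws under a uniform positive input and a uniform negative input have total variation distance at most $2^{-j}$.*

*Proof.* For uniform $(Y^i,I_i)$, define the signed matrix
$$\Delta_i(\omega,\omega')=\mathbb E\big[(-1)^{b_i}\mathbf 1\{\text{segment }i\text{ takes memory }\omega\text{ to }\omega'\}\big].$$
Fix $\omega$, and let $W$ be the memory just before the reveal step. It is a function of $Y^i$, and the final memory is a function of $(W,I_i)$. With mutual information $\mathsf I$ measured in nats, Pinsker's and Jensen's inequalities give
$$\sum_{\omega'}|\Delta_i(\omega,\omega')|\le\frac1m\sum_l\mathbb E\Big|\mathbb E\big[(-1)^{Y_l^i}\mid W\big]\Big|\le\Big(\frac2m\sum_l\mathsf I(Y_l^i;W)\Big)^{1/2}.$$
The bits of $Y^i$ are independent, so the last sum is at most the entropy of $W$, which is at most $(m/6)\ln2$. Every row of $\Delta_i$ thus has $\ell_1$ norm below $1/2$.

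The segments are independent. Hence the negative and positive memory kernels differ by $2\Delta_1\cdots\Delta_j$, whose rows have $\ell_1$ norm at most $2\cdot2^{-j}$. □

### D.2 Amplification Lemma

**Explanation.** One additional state can multiply the gap in value by a factor of order $\log T$. With $D$ such states, the grid resolution $h$ can be about $(\log T)^{D/2}$. The strings then have about $(\log T)^{kD/2}$ bits, which is the source of the quadratic exponent.

**Formal construction.** The OR of several tests runs them in succession. An agent that loses one test enters the next. An agent that wins waits in one extra state, which becomes `win` at the end. If the tests have values $p_i$, their OR has value $1-\prod_i(1-p_i)$. The AND is symmetric and has value $\prod_ip_i$. Each operation adds the lengths and increases the maximum width by at most one.

**Lemma 6.** *Let $D\ge2$ be even, $q\ge2$, $Q\ge1$ and $0<g_0\le1$. Suppose $e^{q/2}\ge10(Q+1)$ and $(q/2)^{D-1}g_0\ge1$. There is an AND–OR formula of depth $D+1$, with at most $e^{4q(D+1)}$ leaves, such that:*

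- *if all leaves have value at least $1/2$, its value is at least $1-e^{-Q}$;*
- *if all leaves have value at most $(1-g_0)/2$, its value is at most $1/10$.*

*Proof.* Call these the positive and negative cases. At depth $i$ we maintain numbers with $\beta_i=\alpha_ie^{g_i}\in[e^{-2q-1},1/2]$ and the following property.

- For even $i$, the value is at least $\beta_i$ in the positive case and at most $\alpha_i$ in the negative case.
- For odd $i$, one minus the value is at least $\beta_i$ in the negative case and at most $\alpha_i$ in the positive case.

Start with $\beta_0=1/2$ and $\alpha_0=e^{-g_0}/2\ge(1-g_0)/2$. Combine $n_i=\lceil q/\beta_i\rceil$ copies, by OR for even $i$ and by AND for odd $i$. Set
$$\alpha_{i+1}=(1-\beta_i)^{n_i}\in[e^{-2q-1},e^{-q}],\qquad g_{i+1}=\tfrac q2\min\{1,g_i\}.$$
Since $\beta_i-\alpha_i\ge\beta_i\min\{1,g_i\}/2$,
$$(1-\alpha_i)^{n_i}\ge\alpha_{i+1}e^{n_i(\beta_i-\alpha_i)}\ge\alpha_{i+1}e^{g_{i+1}}=\beta_{i+1}.$$
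Also $\beta_{i+1}\le e^{-q/2}\le1/2$, so the property is preserved.

The hypothesis gives $g_{D-1}\ge1$, hence $g_D=q/2$. Finish with an OR of $n_D=\lceil Q/\beta_D\rceil$ copies. Its value is at least $1-e^{-Q}$ in the positive case. In the negative case it is at most $n_D\alpha_D\le(Q+1)e^{-q/2}\le1/10$. Every fan-in is at most $(\max\{q,Q\}+1)e^{2q+1}\le e^{4q}$. □

### D.3 Pass–Memory Lemma

**Explanation.** If all parity tests had the same answer, a second pass could solve one of them. We therefore hide one negative amplified test among many positive ones. The memory carried between passes is too small to help on most of them.

**Lemma 7.** *Put $j=\lceil\log T\rceil+3$ and $Q=\ln(10T)$. Let $R=1$ if $p=1$, and $R=100m$ otherwise. Suppose $D\ge2$ is even and*
$$k+D+9\le S,\qquad e^{q/2}\ge10(Q+1),\qquad 2kh^2j\le(q/2)^{D-1},$$
$$m\le h^k,\qquad R\,j\,(m+2)\,e^{4q(D+1)}\le T/10.\tag{D.1}$$
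*Then every $p$-pass, $M$-bit algorithm with accuracy $1/3$ satisfies $pM>m/6$.*

*Proof. Step 1: the game.* A *block* is the formula of Lemma 6, with $g_0=1/(2kh^2j)$ and a parity test at each leaf. In a positive block, the leaves have independent uniform positive inputs. Negative blocks are defined likewise.

Take the AND of $R$ independent blocks. It has width at most $k+D+9$ and length at most $T/10$. Afterwards, make its two final states absorbing. Pay reward one in `win` at times $t\ge\lfloor T/10\rfloor$, and zero otherwise. Let $\pi$ always play action $0$, so that $J(\pi)=0$ and $\mathcal E=J^*$.

Let $\mathbb P_+$ be the input law with all blocks positive. Let $\mathbb P_i$ make only block $i$ negative, and put $\mathbb P_-=R^{-1}\sum_i\mathbb P_i$. By Lemmas 4 and 6,
$$J^*\ge0.9\,(1-Re^{-Q})\ge0.81\ \text{ under }\mathbb P_+,\qquad J^*\le0.1\ \text{ under }\mathbb P_-.$$
Say that the algorithm *accepts* if its output exceeds $0.45$. Its acceptance probabilities must satisfy $a_+\ge2/3$ and $a_-\le1/3$.

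Suppose $pM\le m/6$, and fix the algorithm's random bits. The inequalities we derive for $a_\pm$ are linear, so they survive averaging over those bits.

*Step 2: one pass.* A block contains at most $T$ parity tests. Replace them one at a time and apply Lemma 5. For any one-pass machine with at most $m/6$ bits, the memory kernels $G_i^+$ and $G_i^-$ of block $i$ then satisfy
$$\|G_i^+(\omega,\cdot)-G_i^-(\omega,\cdot)\|_{\rm TV}\le T2^{-j}\le1/8\quad\text{for all }\omega.\tag{D.2}$$
For $p=1$, this gives $a_+-a_-\le1/8$, a contradiction.

*Step 3: several passes.* Fix a list $\mathbf w=(w_1,\dots,w_p)$ of candidate memory states at the ends of the passes, and let $w_0$ be the initial memory. Run the $p$ passes side by side, starting pass $s$ from $w_{s-1}$. This is a one-pass machine with $pM$ bits, so (D.2) applies to it.

Let $E_{\mathbf w}$ be the event that this machine ends in $\mathbf w$. It occurs exactly when the actual passes end in $w_1,\dots,w_p$. Acceptance is therefore a disjoint union of at most $2^{pM}$ such events.

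Under $\mathbb P_+$, when this machine moves from $\omega$ to $\omega'$ across block $i$, label the block *good* with probability
$$\min\{G_i^+(\omega,\omega'),G_i^-(\omega,\omega')\}\,/\,G_i^+(\omega,\omega'),$$
and *bad* otherwise. The kernel of good transitions is bounded entrywise by $G_i^-$, so
$$\mathbb P_i(E_{\mathbf w})\ge\mathbb P_+(E_{\mathbf w},\ \text{block }i\text{ is good}).$$
By (D.2), each block is bad with conditional probability at most $1/8$ given the past. The number $B$ of bad blocks is thus dominated by a $\mathrm{Bin}(R,1/8)$ variable, and Hoeffding's inequality gives $\mathbb P_+(B>R/4)\le e^{-R/32}$. Averaging over $i$,
$$\mathbb P_-(E_{\mathbf w})\ge\mathbb E_+\big[\mathbf 1_{E_{\mathbf w}}(1-B/R)\big]\ge\tfrac34\big(\mathbb P_+(E_{\mathbf w})-e^{-R/32}\big).$$
Summing over the accepting lists gives
$$a_-\ge\tfrac34\big(a_+-2^{m/6}e^{-100m/32}\big)\ge\tfrac34(a_+-e^{-3}).$$
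With $a_+\ge2/3$, this exceeds $1/3$, a contradiction. □

### D.4 Proof of Theorem 2

Given $14\le S'\le S$, choose an even $D$ with $|D-2-(S'-11)/2|\le1$, and put $k=S'-9-D$. Then $k\ge1$, $D\ge4$, and
$$k(D-2)\ge(S'-11)^2/4-1\ge(S'-12)^2/4.$$
In parts (a) and (b), take $j$ as in Lemma 7 and $h=\big\lfloor\big((q/2)^{D-1}/(2kj)\big)^{1/2}\big\rfloor$.

*Part (a).* Take $S'=S$, $q=\ln T/(8(D+1))$ and $m=h^k$. Then $e^{4q(D+1)}=\sqrt T$ and $m=\Theta_S((\log T)^{k(D-2)/2})$. All conditions of Lemma 7 hold for large $T$, which proves the bound.

*Part (b).* Write $\ell=\log T$. Take $S'=\min\{S,\lfloor\sqrt\ell\rfloor\}$ and $q=\ell^{1/3}$. For $T$ above an absolute constant,
$$S'\ge100,\qquad e^{q/2}\ge10(Q+1),\qquad q/2\ge\ell^{1/4},\qquad 8kj\le\ell^2.$$
Hence $h\ge\ell^{(D-9)/8}$. Both $k$ and $D-9$ are at least $S'/3$, so for large $T$,
$$h^k\ge\ell^{S'^2/72}\ge\min\{\ell^{S^2/72},\,T\}.$$
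Moreover, $je^{4q(D+1)}\le\exp(O(\ell^{5/6}))=T^{o(1)}$. Condition (D.1) therefore allows $m=\min\{h^k,T^{1/2-o(1)}\}$ in general, and $m=\min\{h^k,T^{1-o(1)}\}$ when $p=1$. Apply Lemma 7.

*Part (c).* Use a single parity test with $j=2$, $h=\lfloor(18k\varepsilon)^{-1/2}\rfloor$ and $m=\min\{h^k,\lfloor T/20\rfloor-2\}$. We may assume $m\ge1$. Attach the rewards and the policy $\pi$ from Lemma 7. The positive and negative values of $J^*$ differ by at least $0.9/(8kh^2)>2\varepsilon$. An accurate algorithm thus distinguishes them with advantage at least $1/3$. If $M\le m/6$, Lemma 5 limits its advantage to $1/4$. □

### D.5 Proof of Theorem 3

For $\varepsilon\ge1/T$, Theorem 1 gives $\log M_1=O(S^2\log\log T+S\log(1/\varepsilon))$. Storing all rounded slices gives $\log M_1=O(\log T)$, since $S\le T$. Taking $\varepsilon=1/3$ also bounds $M_\infty$.

Theorem 2(a), for $14\le S<100$, and Theorem 2(b), for $S\ge100$, show that both logarithms are $\Omega(\min\{\log T,S^2\log\log T\})$. This settles $M_\infty$, and it settles $M_1$ when $\log(1/\varepsilon)\le S\log\log T$.

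Otherwise $1/\varepsilon\ge(\log T)^S\ge(72S)^2$, so $\lfloor(18k\varepsilon)^{-1/2}\rfloor\ge\varepsilon^{-1/4}$ for $k=S-7\ge S/2$. Theorem 2(c) then gives $\log M_1=\Omega(\min\{\log T,S\log(1/\varepsilon)\})$, as required.

The two threshold statements follow from (4) and from Theorem 2(b) with $p=1$. □

## E FINITE-POPULATION GUARANTEE

**Explanation.** We compare the empirical slices with the true slices along the realized flow. No stability of the population dynamics is needed.

*Proof of Theorem 4.* The current empirical slice consists of transition counts and rewards, which gives the additional memory bound. Let $\widehat P_t$ be its kernel.

Condition on the past and on all states and actions at time $t$. The successors recorded for $(x,a)$ are then independent samples from $P_t(\cdot\mid x,a,U_t^N)$. Apply Hoeffding's inequality if the first term attains the minimum in $n_0$, and the multiplicative Chernoff bound otherwise. By a union bound, outside an event of probability $\xi$, all rows with at least $n_0$ records satisfy, respectively,
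$$\|\widehat P_t-P_t\|_1\le\frac{\varepsilon}{2T}\qquad\text{or}\qquad|\widehat P_t-P_t|\le\zeta P_t\ \text{ entrywise},\quad \zeta=\frac{\varepsilon}{4\Lambda}.$$

In the first case, the value of every policy changes by at most $\varepsilon/2$.

In the second case, fix a Markov policy, and use the same letters for its closed-loop kernels. Put $P^\theta=(1-\theta)P+\theta\widehat P$ for $\theta\in[0,1]$, so that $|\widehat P-P|\le2\zeta P^\theta$. Let $V^\theta_t\in[0,1]^S$ be the policy's normalized value function under $P^\theta$. Since each row of $\widehat P_t-P_t$ sums to zero,
$$\Big|\frac{d}{d\theta}\,u_0\cdot V_0^\theta\Big|=\Big|\mathbb E^\theta\sum_t(\widehat P_t-P_t)(\cdot\mid X_t)\cdot V_{t+1}^\theta\Big|\le2\zeta\,\mathbb E^\theta\sum_t\operatorname{dev}\big(P_t^\theta(\cdot\mid X_t),V_{t+1}^\theta\big).$$
Rewards are nonnegative, so Lemma 2 bounds the right side by $2\zeta\Lambda=\varepsilon/2$.

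In both cases, $J^*$ and $J(\pi)$ each change by at most $\varepsilon/2$. Theorem 1 adds at most $\varepsilon$ to the error in exploitability. □
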